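# A short proof of the convergence order of the $m$–step Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$–step Levenberg–Marquardt method takes $m$ steps with one Jacobian and one parameter $\lambda_k=\mu_k\|F_k\|^\delta$, $1\le\delta\le2$, where $\mu_k$ is adjusted by a trust region ratio. Its order is known to be $m+1$ when the iterates converge to a solution near which the Jacobian is Lipschitz continuous and the local error bound condition holds. We give a short, self-contained proof of this theorem, including the acceptance of the steps and the boundedness of $\mu_k$. The proof uses no singular value decomposition, no matrix perturbation theory and no information on the rank of the Jacobian. We also give a short proof that $J_k^TF_k\to0$ when $F$ and its Jacobian are Lipschitz continuous on $\mathbb R^n$.

*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Frozen Jacobian, Local error bound, Trust region

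*2010 MSC:* 65K05, 90C30

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$, and the solution set $X^*$ is nonempty. All norms are 2-norms. At an iterate $x_k$ we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg–Marquardt (LM) step is $-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$ with $\lambda_k>0$. Yamashita and Fukushima [1] proved quadratic convergence for $\lambda_k=\|F_k\|^2$ under a local error bound, which allows singular Jacobians and nonisolated solutions. Fan and Yuan [2] covered $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. Fischer [3] treated the LM method within a general framework for nonisolated solutions. The survey [4] relates these theories.

One Jacobian can serve for several steps. For a fixed $m\ge1$, put $x_k^{(0)}=x_k$ and compute

$$(J_k^TJ_k+\lambda_kI)\,d_k^{(i)}=-J_k^TF(x_k^{(i)}),\qquad x_k^{(i+1)}=x_k^{(i)}+d_k^{(i)},\qquad i=0,\dots,m-1. \tag{2}$$

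Fan obtained cubic convergence for $m=2$ in [5], and Q-order $m+1$ for general $m$ in [6]. Order $m+1$ is also the main theorem of Chen, Ma and Su [7, Theorem 4.6], whose formulation we follow. An adaptive variant is studied in [8].

The difficulty lies in the range $\delta<2$. The minimizing property of the LM step shows only that each step in (2) multiplies the residual by a factor $O(\sqrt{\lambda_k}+\|F_k\|)$, and this gives order $1+m\delta/2$. To reach $m+1$, the proof in [7] uses the constant rank theorem of Behling and Iusem [9] and perturbation bounds for singular values. It splits the residual along three singular subspaces of $J_k$ and estimates the three parts by an induction that starts from the earlier two-step and three-step results. To our knowledge, the other proofs for general $m$ also rest on the singular value decomposition, although our detailed comparison is with [7] only.

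We replace this analysis by one inequality. Under the local assumptions,

$$\|F(y)\|=O\big(\|J_k^TF(y)\|\big)\qquad\text{whenever}\quad\|y-x_k\|=O(\|F_k\|).$$

By (2), the vector $J_k^TF(x_k^{(i+1)})$ equals $-\lambda_kd_k^{(i)}$ up to a Taylor remainder. Each step therefore gains a factor $O(\lambda_k+\|F_k\|)$, with no square root, and order $m+1$ follows. The same inequality shows that the trust region ratio tends to $1$.

Several ingredients are borrowed. The idea of transferring the error bound from $F(x)$ to $J(x)^TF(x)$ comes from the one-step theory; see [3, 4]. The bound on the step length is the comparison argument of [1]. The lower bounds on the predicted reduction and the plan of the global proof are standard in trust region theory; see [10] for a one-step version. Our contribution is to observe that the transfer survives freezing the Jacobian, and that it controls both the inner steps and the ratio test. No result from these papers is used without proof.

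Section 2 states the algorithm. Section 3 proves global convergence, and Section 4, which is independent of Section 3, proves the order of convergence.

## 2. The $m$–step Levenberg–Marquardt algorithm

For the points in (2), write

$$F_k^{(i)}=F(x_k^{(i)}),\qquad g_k^{(i)}=J_k^TF_k^{(i)},\qquad i=0,\dots,m.$$

For $i=0,\dots,m-1$, the model reduction and the linearization error of the $i$th step are

$$P_k^{(i)}=\|F_k^{(i)}\|^2-\|F_k^{(i)}+J_kd_k^{(i)}\|^2,\qquad w_k^{(i)}=F_k^{(i+1)}-F_k^{(i)}-J_kd_k^{(i)}.$$

Sums over $i$ always run from $0$ to $m-1$. As in [7], the trial step and the actual and predicted reductions are

$$s_k=\sum_i d_k^{(i)},\qquad \mathrm{Ared}_k=\|F_k\|^2-\|F_k^{(m)}\|^2,\qquad \mathrm{Pred}_k=\sum_iP_k^{(i)}.$$

We also put $\varepsilon_k=\|F_k\|$ and $\Delta_k=\sum_i\|d_k^{(i)}\|$.

**Lemma 2.1.** *If $\lambda_k>0$, then for $i=0,\dots,m-1$,*

$$\lambda_k\|d_k^{(i)}\|\le\|g_k^{(i)}\|,\qquad P_k^{(i)}\ge\lambda_k\|d_k^{(i)}\|^2,\qquad P_k^{(i)}\ge\frac{\|g_k^{(i)}\|^2}{\|J_k\|^2+\lambda_k}. \tag{3}$$

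*Moreover,*

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le\sum_i\big(\|F_k^{(i)}\|+\|F_k^{(i+1)}\|\big)\|w_k^{(i)}\|. \tag{4}$$

**Proof.** Let $A=J_k^TJ_k+\lambda_kI$, so that $\lambda_kI\preceq A\preceq(\|J_k\|^2+\lambda_k)I$. Omitting indices, we have $g=-Ad$ and

$$P=2d^TAd-\|J_kd\|^2\ge d^TAd=g^TA^{-1}g.$$

This gives (3). Next, by telescoping,

$$\mathrm{Ared}_k-\mathrm{Pred}_k=\sum_i\big(\|F_k^{(i)}+J_kd_k^{(i)}\|^2-\|F_k^{(i+1)}\|^2\big).$$

The two vectors in the $i$th term differ by $w_k^{(i)}$, and the first has norm at most $\|F_k^{(i)}\|$ because $P_k^{(i)}\ge0$. This gives (4). ∎

**Algorithm 2.2.**

*Step 1.* Choose $x_0\in\mathbb R^n$, $m\ge1$, $\mu_0\ge M>0$, $0<p_0\le p_1\le p_2<1$, $\tau\ge1$ and $\delta\in[1,2]$. Set $k=0$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise set $\lambda_k=\mu_k\|F_k\|^\delta$.

*Step 3.* Compute the steps (2) and the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

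*Step 4.* If $r_k\ge p_0$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

*Step 5.* Set

$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/\tau,\,M\},& r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

This is Algorithm 2.2 of [7], with the full range of exponents $\delta$ analyzed there and with $M$ denoting the lower safeguard for $\mu_k$. We take the stopping tolerance to be zero, since a positive tolerance only truncates the sequence.

Until the algorithm stops, we have $\lambda_k>0$, and $\mathrm{Pred}_k>0$ by (3). Hence $r_k$ is defined and $\varepsilon_k$ is nonincreasing. Also $M\le\mu_{k+1}\le4\mu_k$, and $\mu_{k+1}\le\mu_k$ whenever $r_k>p_2$.

We need one form of Taylor's estimate. If $J$ is $L_1$-Lipschitz on a convex set containing $x,y,z$, then integration along the segment from $y$ to $z$ gives

$$\|F(z)-F(y)-J(x)(z-y)\|\le L_1\max\{\|y-x\|,\|z-x\|\}\,\|z-y\|. \tag{5}$$

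In particular, if the set contains $x_k^{(0)},\dots,x_k^{(m)}$, then

$$\|w_k^{(i)}\|\le L_1\Delta_k\|d_k^{(i)}\|. \tag{6}$$

Below, $a_k=O(b_k)$ means that $|a_k|\le Cb_k$ for all large $k$. The constant $C$ may depend on $m$ but not on $k$.

## 3. The global convergence

**Assumption 3.1.** The maps $J$ and $F$ are Lipschitz continuous on $\mathbb R^n$, with constants $L_1$ and $L_2$ respectively. In particular, $\|J_k\|\le L_2$.

**Theorem 3.2.** *Under Assumption 3.1, either Algorithm 2.2 stops or $\|J_k^TF_k\|\to0$.*

**Proof.** Suppose that the algorithm does not stop. If $\varepsilon_k\to0$, the claim follows from $\|J_k\|\le L_2$. Otherwise $\kappa=\inf_k\varepsilon_k^\delta>0$, and $\lambda_k\ge\kappa\mu_k\ge\kappa M$. By (3),

$$\|F_k^{(i+1)}\|\le\|F_k^{(i)}\|+L_2\|d_k^{(i)}\|\le(1+L_2^2/\lambda_k)\|F_k^{(i)}\|,$$

so the vectors $F_k^{(i)}$ are uniformly bounded. Then (4) and (6) give $|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(\Delta_k^2)$, while (3) gives $\mathrm{Pred}_k\ge\lambda_k\Delta_k^2/m$. Hence $|r_k-1|=O(1/\mu_k)$.

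Thus, for large $k$, the parameter $\mu_k$ cannot increase when it exceeds a fixed threshold. It follows that $\mu_k$ and $\lambda_k$ are bounded. Every rejection multiplies $\mu_k$ by $4$, so infinitely many steps are accepted. For an accepted step, (3) gives

$$p_0\,\frac{\|J_k^TF_k\|^2}{L_2^2+\lambda_k}\le\varepsilon_k^2-\varepsilon_{k+1}^2,$$

and the right side tends to zero. At a rejected step, $J_k^TF_k$ has the same value as at the next accepted one. Hence $\|J_k^TF_k\|\to0$ along the whole sequence. ∎

## 4. The local convergence

We use the hypotheses of [7, Section 4].

**Assumption 4.1.** Algorithm 2.2 generates an infinite sequence with $x_k\to x^*\in X^*$. There is a closed ball $N$ of positive radius centered at $x^*$ such that

(a) $J$ is $L_1$-Lipschitz on $N$;

(b) for some $c>0$, $\ \|F(x)\|\ge c\,\operatorname{dist}(x,X^*)$ for all $x\in N$.

In this section $L_2=\max_{x\in N}\|J(x)\|$, which is a Lipschitz constant for $F$ on $N$. Since $\varepsilon_k\to0$ and $\delta\le2$,

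$$\lambda_k\ge M\varepsilon_k^2\qquad\text{for all large }k. \tag{7}$$

No upper bound on $\mu_k$ or $\lambda_k$ is assumed.

### 4.1. Properties of the trial step

**Lemma 4.2.** *Let Assumption 4.1 hold, let $\|y_k-x_k\|=O(\varepsilon_k)$, and put $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k)$. Then*

$$\|F(y_k)\|=O(\varepsilon_k),\qquad \|d_k\|=O(\|F(y_k)\|),\qquad \|F(y_k)\|=O(\|J_k^TF(y_k)\|).$$

**Proof.** Let $y_k+h_k$ be a point of $X^*$ nearest to $y_k$. Since $y_k\to x^*$ and $\|h_k\|\le\|y_k-x^*\|$, the points $x_k$, $y_k$ and $y_k+h_k$ lie in $N$ for large $k$. The first claim follows from $\|F(y_k)\|\le\varepsilon_k+L_2\|y_k-x_k\|$. The error bound gives $\|h_k\|\le c^{-1}\|F(y_k)\|=O(\varepsilon_k)$. Applying (5) to $x_k,\ y_k,\ y_k+h_k$, we obtain

$$\|F(y_k)+J_kh_k\|=O(\varepsilon_k\|F(y_k)\|). \tag{8}$$

The vector $d_k$ minimizes $\|F(y_k)+J_kd\|^2+\lambda_k\|d\|^2$. Comparing with $d=h_k$ and using (7) and (8),

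$$\|d_k\|^2\le\lambda_k^{-1}\|F(y_k)+J_kh_k\|^2+\|h_k\|^2=O(\|F(y_k)\|^2).$$

Finally, (8) shows that for large $k$,

$$\begin{aligned}\|F(y_k)\|^2&=F(y_k)^T\big(F(y_k)+J_kh_k\big)-h_k^TJ_k^TF(y_k)\\&\le\tfrac12\|F(y_k)\|^2+c^{-1}\|F(y_k)\|\,\|J_k^TF(y_k)\|.\end{aligned}$$

Hence $\|F(y_k)\|\le2c^{-1}\|J_k^TF(y_k)\|$. ∎

The lemma applies to $y_k=x_k^{(0)}$. If it applies to $y_k=x_k^{(i)}$ with $i<m$, then $\|d_k^{(i)}\|=O(\varepsilon_k)$, so it applies to $y_k=x_k^{(i+1)}$ as well. Therefore $\Delta_k=O(\varepsilon_k)$, and all the inner points lie in $N$ for large $k$. The lemma and (6) now give

$$\|d_k^{(i)}\|=O(\|F_k^{(i)}\|),\qquad \|w_k^{(i)}\|=O(\varepsilon_k\|d_k^{(i)}\|),\qquad 0\le i<m, \tag{9}$$

$$\|F_k^{(i)}\|=O(\|g_k^{(i)}\|),\qquad 0\le i\le m. \tag{10}$$

### 4.2. Boundedness of the LM parameter

**Lemma 4.3.** *Under Assumption 4.1, $|r_k-1|=O(\varepsilon_k)$. Consequently, every step with $k$ large is accepted, and $\mu_k$ is bounded.*

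**Proof.** Fix $i<m$, write $f=\|F_k^{(i)}\|$, and omit the indices of $d$, $g$ and $P$. The first inequality of (3), together with (9) and $\|g\|\le L_2f$, gives

$$(\|J_k\|^2+\lambda_k)\|d\|\le L_2^2\|d\|+\|g\|=O(f).$$

By (10) and the last inequality of (3),

$$f^2\|d\|=O(\|g\|^2\|d\|)=O\big((\|J_k\|^2+\lambda_k)\|d\|\,P\big)=O(fP).$$

Thus $f\|d\|=O(P)$, an estimate that is trivial when $f=0$.

Also $\|F_k^{(i+1)}\|\le f+L_2\|d\|=O(f)$. By (9), the $i$th term of (4) is therefore $O(\varepsilon_kf\|d\|)=O(\varepsilon_kP)$. Summing over $i$ gives $|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(\varepsilon_k\,\mathrm{Pred}_k)$.

Hence $r_k>p_2$ for all large $k$. For these $k$, the step is accepted and $\mu_{k+1}\le\mu_k$. ∎

### 4.3. Convergence order of the $m$–step Levenberg–Marquardt algorithm

**Theorem 4.4.** *Under Assumption 4.1, for every $m\ge1$ and $\delta\in[1,2]$, Algorithm 2.2 converges with order $m+1$:*

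$$\operatorname{dist}(x_{k+1},X^*)=O\big(\operatorname{dist}(x_k,X^*)^{m+1}\big),\qquad \|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|^{m+1}\big).$$

**Proof.** Since $\mu_k$ is bounded and $\delta\ge1$, we have $\lambda_k=O(\varepsilon_k)$. By (2),

$$g_k^{(i+1)}=J_k^T\big(F_k^{(i)}+J_kd_k^{(i)}+w_k^{(i)}\big)=-\lambda_kd_k^{(i)}+J_k^Tw_k^{(i)}.$$

Therefore (10) and (9) give

$$\|F_k^{(i+1)}\|=O(\|g_k^{(i+1)}\|)=O\big((\lambda_k+\varepsilon_k)\|d_k^{(i)}\|\big)=O\big(\varepsilon_k\|F_k^{(i)}\|\big). \tag{11}$$

For large $k$ the step is accepted, so $F_{k+1}=F_k^{(m)}$. Applying (11) for $i=0,\dots,m-1$ yields

$$\varepsilon_{k+1}=O(\varepsilon_k^{m+1}). \tag{12}$$

The first assertion follows, because for large $k$

$$c\,\operatorname{dist}(x_k,X^*)\le\varepsilon_k\le L_2\operatorname{dist}(x_k,X^*).$$

For the second, (12) implies $\varepsilon_{k+1}\le\varepsilon_k/2$ for large $k$. Since $\|x_{j+1}-x_j\|\le\Delta_j=O(\varepsilon_j)$, we get

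$$\|x_{k+1}-x^*\|\le\sum_{j>k}\Delta_j=O(\varepsilon_{k+1})=O(\varepsilon_k^{m+1})=O\big(\|x_k-x^*\|^{m+1}\big).\qquad∎$$

The first assertion is Theorem 4.6 of [7]. The second is the Q-order form considered in [6].

**Remark 4.5.** The proofs never use that the system is square, so they apply unchanged to $F:\mathbb R^n\to\mathbb R^p$. The condition $\delta\ge1$ enters only in the proof of Theorem 4.4. If the algorithm is run with $0<\delta<1$, the factor in (11) becomes $O(\varepsilon_k^\delta)$, and Assumption 4.1 gives order $1+m\delta$.

## 5. Conclusions

For iterates converging to a solution near which the Jacobian is Lipschitz continuous and the local error bound holds, the order $m+1$ follows from the single estimate (8). Used in the LM subproblem, it bounds the step. Paired with the residual, it bounds $\|F(y)\|$ by a multiple of $\|J_k^TF(y)\|$. These two consequences give both the acceptance of the steps and the gain of one order per inner step, for all $m\ge1$ and $\delta\in[1,2]$.

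## References

[1] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, in: Topics in Numerical Analysis, Computing Suppl. 15, Springer, 2001, 239–249.

[2] J. Fan, Y. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, Computing 74 (2005) 23–39.

[3] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, Math. Program. 94 (2002) 91–124.

[4] A. Fischer, A. F. Izmailov, M. V. Solodov, The Levenberg–Marquardt method: an overview of modern convergence theories and more, Comput. Optim. Appl. 89 (2024) 33–67.

[5] J. Fan, The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence, Math. Comp. 81 (2012) 447–466.

[6] J. Fan, A Shamanskii-like Levenberg–Marquardt method for nonlinear equations, Comput. Optim. Appl. 56 (2013) 63–80.

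[7] L. Chen, Y. Ma, C. Su, An efficient $m$–step Levenberg–Marquardt method for nonlinear equations, manuscript.

[8] J. Fan, J. Huang, J. Pan, An adaptive multi-step Levenberg–Marquardt method, J. Sci. Comput. 78 (2019) 531–548.

[9] R. Behling, A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013) 155–165.

[10] E. Bergou, Y. Diouane, V. Kungurtsev, Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems, J. Optim. Theory Appl. 185 (2020) 927–944.
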